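# The Exact Resolution of Multi-Step Hellinger Neighbourhoods in Bayesian Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniano-Villalobos and Walker compare transition densities through the smallest Hellinger distance, over initial states, between the laws of the next two observations. They prove posterior consistency in this sense from the Kullback-Leibler property and a summability condition imposed outside each neighbourhood. We determine exactly what these hypotheses guarantee in the integrated Hellinger distance. We allow any number $k$ of steps and any positive Harris recurrent chain of finite order $p$ with a nonatomic dominating measure. From almost every initial state, the largest limiting squared error over all such priors equals the stationary mass that the chain can avoid for $k$ steps with probability arbitrarily close to one. This mass either equals one for every $k$ or eventually contracts geometrically, and for $p=1$ we describe all the sequences that occur. Under the positivity condition of Antoniano-Villalobos and Walker, $p+1$ steps identify the true density, but strong consistency for all such priors can require $2p+1$ steps, and that number always suffices.

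*AMS 2000 subject classifications:* Primary 62G20; secondary 62M05, 60J05.

*Keywords:* Posterior inconsistency; transition density; higher order Markov process; Hellinger distance; uniform ergodicity.

## 1 Introduction

Let $\{X_n\}$ be a time homogeneous Markov process of order $p\ge1$ on a standard Borel space $\mathcal X$, with state $Z_n=(X_{n-p+1},\dots,X_n)\in\mathcal Z=\mathcal X^p$. Given $Z_n=z$, the next observation has density $f_0(\cdot|z)$ with respect to a $\sigma$-finite nonatomic measure $\nu$. Write $P$ for the transition kernel of $\{Z_n\}$, and $\mathbb P_z$, $\mathbb E_z$ for probability and expectation when $Z_0=z$.

We assume that $\{Z_n\}$ is positive Harris recurrent with invariant law $\nu_0$, so that the law of large numbers holds from every initial state. The measure $P^p(z,\cdot)$ has a density $q(\cdot|z)$ with respect to the product measure $\nu^p$, and hence $\nu_0\ll\nu^p$.

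A prior $\Pi$ on a jointly measurable family $\mathcal F$ of transition densities of order $p$ gives the posterior

$$\Pi^n(A)=\frac{\int_AR_n(f)\,\mathrm d\Pi(f)}{\int R_n(f)\,\mathrm d\Pi(f)},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i|Z_{i-1})}{f_0(X_i|Z_{i-1})}.$$

For probability densities let $H^2(g_1,g_2)=1-\int\sqrt{g_1g_2}$. For transition densities let $H_z(f,f')=H(f(\cdot|z),f'(\cdot|z))$ and

$$H_s(f,f')=\sup_zH_z(f,f'),\qquad h^2(f,f')=\int H_z^2(f,f')\,\mathrm d\nu_0(z).$$

We call the posterior *strongly consistent* if $\Pi^n\{h(f,f_0)>\epsilon\}\to0$ a.s. for every $\epsilon>0$. Any probability measure equivalent to $\nu_0$ leads to the same notion. The largest possible value, $h=1$, means that the conditional laws are mutually singular at almost every state.

For independent observations, consistency is proved through tests [Schwartz, 1965, Barron et al., 1999] or through a martingale and the summability of square roots of prior probabilities [Walker, 2004]. Both methods have Markov versions. Ghosal and van der Vaart [2007] use the tests of Birgé [1983] to obtain rates in an integrated Hellinger distance, assuming upper and lower bounds on the transition probabilities throughout the model. Tang and Ghosal [2007] treat Dirichlet mixtures, and further rate theorems are given by Xing [2008] and Martin and Hong [2012].

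The martingale method uses a separation from $f_0$ that holds whatever the current state may be. Let $d_{k,z}(f,f')$ be the Hellinger distance between the laws of $(X_1,\dots,X_k)$ under $f$ and $f'$, given $Z_0=z$, and put

$$d_k(f,f')=\inf_zd_{k,z}(f,f').\tag{1}$$

For $p=1$, Ghosal and Tang [2006] prove consistency in $d_1$. This quantity vanishes identically on the autoregressive family $N(\cdot|\theta x,1)$, as one sees by starting at $x=0$. Antoniano-Villalobos and Walker [2015] observe that a second step removes the difficulty, and prove consistency in $d_2$. They show that $d_2$ identifies $f_0$ under the positivity condition

$$\inf_z\int_Bf_0(y|z)\,\mathrm d\nu(y)>0\quad\text{whenever }\nu(B)>0,\tag{2}$$

imposed on all members of the model, and they describe the resulting topology as strong. Their lower bound for $d_2$ by an integrated distance uses a minorization, which is more restrictive than (2). They leave the extension to higher order processes for future work.

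Our purpose is to find how far this method reaches. The answer is a number $r_k\in[0,1]$ that depends only on $f_0$. It is the largest stationary mass that $Z_0,\dots,Z_{k-1}$ can avoid with probability arbitrarily close to one, when the initial state is chosen freely. Under the standing assumptions above we prove the following.

* The Kullback-Leibler property and summability outside each $d_k$-neighbourhood force the posterior onto $\{h^2\le r_k+\epsilon\}$, from $\nu_0$-almost every initial state. For every $f_0$, some prior with these properties makes $h^2$ concentrate at $r_k$ (Theorem 3.1). The hypotheses therefore guarantee strong consistency if and only if $r_k=0$.
* Either $r_k=1$ for all $k$, or the chain is uniformly ergodic in the Cesàro sense and $r_k$ eventually contracts by a fixed factor at each step. For $p=1$ there is no further restriction beyond $r_1=1$ and the contraction beginning as soon as $r_k$ leaves one (Theorem 2.2).
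* Under (2), $d_{p+1}$ identifies $f_0$ and $r_{2p+1}=0$, while $r_{2p}$ can be arbitrarily close to one (Theorem 4.1). Thus, for first order chains, the two-step hypotheses allow a posterior that is almost singular to the truth, and the three-step hypotheses do not.

The lower bound in Theorem 3.1 uses the freedom that the summability condition leaves inside the neighbourhoods. If the chain may be restarted after every $k$ transitions, which the martingale argument permits, then $r_k$ remains sharp along a subsequence even under summability over the whole model (Theorem 3.2).

Several ingredients are borrowed. The upper bound uses the argument of Walker [2004] in the block form of Antoniano-Villalobos and Walker [2015]. The lower bound adapts the oscillating densities of Barron et al. [1999]. The dichotomy uses Doeblin's classical argument [see Meyn and Tweedie, 1993, Chapter 16] and conductance as in Lawler and Sokal [1988]. The benefit of an additional step has a precedent in Kendall and Montana [2002], who show that a chain with a transition density has small sets of order two but need not have any of order one. On finite spaces, Hellinger distances between long paths go back to Kazakos [1978], and a recent preprint relates the corresponding divergence rate to an averaged Hellinger distance under a minorization [arXiv:2612.27428, Lemma 4.2]. We know of no earlier necessary and sufficient condition for the neighbourhoods (1) to be strong.

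Section 2 studies the neighbourhoods and the numbers $r_k$. Section 3 identifies $r_k$ as the limiting posterior error. Section 4 contains examples, including the one that needs $2p+1$ steps.

## 2 The size of a neighbourhood around $f_0$

### 2.1 Sets that the chain can avoid

For measurable $S\subset\mathcal Z$ let

$$\tau_S=\min\{i\ge0:Z_i\in S\},\qquad v_k(S)=\inf_z\mathbb P_z(\tau_S<k).$$

Define

$$s_k=\sup\{\nu_0(S):v_k(S)=0\},\qquad r_k=\lim_{\eta\downarrow0}\,\sup\{\nu_0(S):v_k(S)<\eta\}.\tag{3}$$

Both sequences are nonincreasing, and $s_k\le r_k$. If $v_k(S_j)\to0$, then $\limsup\nu_0(S_j)\le r_k$, and some such sequence has $\nu_0(S_j)\to r_k$.

For $k\le p$ we have $s_k=r_k=1$. Indeed, the states with no coordinate equal to a given $x$ have $\nu_0$-measure one, and the chain started at $(x,\dots,x)$ avoids them before time $p$.

We shall perturb $f_0$ by means of the conditional probability transform [Rosenblatt, 1952]. Identify $\mathcal X$ with a Borel subset of $\mathbb R$, and let $T_z$ be the distribution function of $f_0(\cdot|z)\,\mathrm d\nu$. It is continuous because $\nu$ is nonatomic. Hence, from every initial state,

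$$U_i=T_{Z_{i-1}}(X_i)$$

is uniform on $[0,1]$ and independent of $Z_0,\dots,Z_{i-1}$. In particular, the $U_i$ are i.i.d. For a density $u$ on $[0,1]$, define the transition density

$$f^{S,u}(y|z)=\begin{cases}f_0(y|z)\,u(T_z(y)),&z\in S,\\ f_0(y|z),&z\notin S.\end{cases}$$

Then

$$h^2(f^{S,u},f_0)=\nu_0(S)\Big(1-\int\sqrt u\Big),\qquad R_n(f^{S,u})=\prod_{i\le n:\,Z_{i-1}\in S}u(U_i).\tag{4}$$

**Lemma 2.1.** *Let $f$ be a transition density.*

*(a) If $f(\cdot|z)=f_0(\cdot|z)$ for all $z\notin S$, then $d_k^2(f,f_0)\le v_k(S)$.*

*(b) For every $z$ and $0\le i<k$, $\ \mathbb E_zH^2_{Z_i}(f,f_0)\le4d_{k,z}^2(f,f_0)$.*

*Proof.* In (a), the two densities of $(X_1,\dots,X_k)$ agree on $\{\tau_S\ge k\}$. Thus $1-d_{k,z}^2\ge\mathbb P_z(\tau_S\ge k)$.

For (b), consider three laws of $(X_1,\dots,X_{i+1})$ started at $z$. The law $\mu_0$ uses $f_0$ throughout, $\mu_1$ uses $f$ throughout, and $\mu'$ uses $f_0$ for the first $i$ transitions and $f$ for the last. With $d_{0,z}=0$,

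$$H^2(\mu_0,\mu')=\mathbb E_zH^2_{Z_i}(f,f_0),\qquad H(\mu',\mu_1)=d_{i,z},\qquad H(\mu_1,\mu_0)=d_{i+1,z}.$$

Taking marginals does not increase $H$, so the last two quantities are at most $d_{k,z}$. Apply the triangle inequality for $H$. □

**Corollary 2.1.** *With suprema over all transition densities of order $p$,*

$$s_k=\sup\{h^2(f,f_0):d_k(f,f_0)=0\},\qquad r_k=\lim_{\epsilon\downarrow0}\,\sup\{h^2(f,f_0):d_k(f,f_0)\le\epsilon\}.$$

*Proof.* Given $f$ and $t>0$, let $S=\{z:H_z(f,f_0)>t\}$. Then $h^2(f,f_0)\le t^2+\nu_0(S)$. Lemma 2.1(b) and Markov's inequality give $v_k(S)\le4k\,d_k^2(f,f_0)/t^2$. The right hand sides are therefore at most $s_k+t^2$ and $r_k+t^2$, for every $t$. The opposite inequalities follow from Lemma 2.1(a) and (4), since $\int\sqrt u$ can be arbitrarily small. □

Thus $s_k=0$ says that $d_k$ *identifies* $f_0$, whereas $r_k=0$ says that convergence to $f_0$ in $d_k$ implies convergence in $h$.

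### 2.2 From identification to strong neighbourhoods

The second property follows from the first at the price of $p$ further steps.

**Theorem 2.1.** *For every $k\ge1$,*

$$r_{k+p}\le s_k\le r_k.$$

*If $f_0$ is everywhere positive, then $s_k<1$ already implies $r_{k+p}=0$.*

*Proof.* Choose $S_j$ with $v_{k+p}(S_j)\to0$ and $\nu_0(S_j)\to r_{k+p}$. Since $L^1(\nu^p)$ is separable, we may pass to a subsequence along which $\mathbf 1_{S_j}$ has a weak* limit $\chi\ge0$ in $L^\infty(\nu^p)$. Then, for every $z$,

$$\psi_j(z):=P^p(z,S_j)\longrightarrow\psi(z):=\int q(w|z)\chi(w)\,\mathrm d\nu^p(w).$$

Invariance and bounded convergence give $\int\psi\,\mathrm d\nu_0=r_{k+p}$.

The sets $D_m=\{z:\psi_j(z)\ge1/m\text{ for all }j\ge m\}$ increase to $\{\psi>0\}$. By the strong Markov property at $\tau_{D_m}$,

$$v_{k+p}(S_j)\ge v_k(D_m)/m\qquad(j\ge m).$$

Hence $v_k(D_m)=0$ for every $m$. As $\psi\le1$, we obtain $s_k\ge\nu_0(\psi>0)\ge r_{k+p}$.

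If $r_{k+p}>0$, then $\chi$ is not a.e. zero. When $f_0>0$ everywhere, this makes $\psi>0$ everywhere, so $s_k=1$. □

Under condition (2) the conclusion can be given as an inequality.

**Lemma 2.2.** *Let $f_0$ satisfy (2); recurrence need not be assumed. Then $\inf_zP^p(z,S)>0$ whenever $\nu^p(S)>0$, and there is a measure $\mu$ equivalent to $\nu^p$ such that $P^{2p}(z,\cdot)\ge\mu$ for all $z$. Consequently the chain is positive Harris recurrent, $s_{p+1}=r_{2p+1}=0$, and*

$$\int H_z^2(f,f_0)\,\mathrm d\mu(z)\le4d_{2p+1}^2(f,f_0)\quad\text{for every }f.\tag{5}$$

*Proof.* We use the existence of essential infima. On a $\sigma$-finite space, any family of nonnegative measurable functions has a countable subfamily whose infimum lies a.e. below each member of the family. This infimum is measurable, and it is positive wherever the pointwise infimum of the whole family is positive.

We claim that

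$$\inf_z\mathbb E_z\phi(X_1,\dots,X_j)>0\tag{6}$$

for every measurable $\phi\ge0$ on $\mathcal X^j$ that is not $\nu^j$-a.e. zero. For $j=1$ this follows from (2).

For $j>1$, let $z\cdot y$ be the state reached from $z$ on observing $y$, and set

$$\phi_z(y)=\mathbb E_{z\cdot y}\,\phi(y,X_1,\dots,X_{j-1}).$$

The set of $y$ for which $\phi(y,\cdot)$ is not a.e. zero has positive measure. On that set, $\inf_z\phi_z(y)>0$ by induction. So there is a measurable $g\ge0$, not a.e. zero, with $\phi_z\ge g$ a.e. for each $z$. Then $\mathbb E_z\phi(X_1,\dots,X_j)\ge\mathbb E_zg(X_1)$, and the case $j=1$ gives (6). Taking $\phi=\mathbf 1_S$ proves the first assertion.

Let $D$ be the set of $w$ for which $z\mapsto q(w|z)$ is not a.e. zero. By Fubini's theorem, $P^p(z,D^c)=0$ for a.e. $z$, so the first assertion forces $\nu^p(D^c)=0$. The density of $P^{2p}(z,\cdot)$ at $w$ is $\mathbb E_zq(w|Z_p)$. By (6), its infimum over $z$ is positive for $w\in D$. The essential infimum of these densities defines $\mu$.

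If a power of a kernel dominates a fixed nonzero measure from every state, then the chain is uniformly ergodic, and in particular positive Harris recurrent [Meyn and Tweedie, 1993, Theorem 16.0.2]. The first assertion gives $s_{p+1}=0$, and Theorem 2.1 gives $r_{2p+1}=0$. Finally, (5) follows from Lemma 2.1(b) with $i=2p$. □

### 2.3 The possible sequences

Put

$$\Delta_n(z)=\sup_B\Big|\frac1n\sum_{i=0}^{n-1}P^i(z,B)-\nu_0(B)\Big|.$$

For a positive Harris chain, periodic or not, $\Delta_n(z)\to0$ for every $z$ [Meyn and Tweedie, 1993, Theorem 13.3.4]. The chain is *uniformly ergodic in the Cesàro sense* if $\sup_z\Delta_n(z)\to0$.

**Theorem 2.2.** *(a) If the chain is not uniformly ergodic in the Cesàro sense, then $r_k=1$ for every $k$.*

*(b) If it is, then there are an integer $a\ge1$ and $\lambda\in(0,1)$ such that*

$$r_1=\dots=r_a=1,\qquad0\le r_{k+1}\le\lambda r_k\quad(k\ge a).\tag{7}$$

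*(c) Every sequence of the form (7) is the sequence $(r_k)$ of a uniformly ergodic first order chain on an interval, with $\nu$ equal to Lebesgue measure.*

*Proof.* (a) Suppose that $r_k<1$ for some $k$. Then there is $\eta>0$ such that $\nu_0(S)>1-\eta$ implies $v_k(S)\ge\eta$. By Egorov's theorem, $\Delta_n\to0$ uniformly on some set $S$ with $\nu_0(S)>1-\eta$. The Markov property gives $\mathbb P_z(\tau_S\ge mk)\le(1-\eta)^m$, so $\mathbb E_z\tau_S\le k/\eta$ for all $z$.

Shifting a sum of $n$ consecutive indicators by $\tau_S$ places changes it by at most $\tau_S$. By the strong Markov property,

$$\sup_z\Delta_n(z)\le\sup_{z\in S}\Delta_n(z)+\frac k{\eta n}\longrightarrow0.$$

(b) Choose $m$ with $\sup_z\Delta_m(z)\le1/4$. If $\nu_0(S)\ge1/2$, then $v_m(S)\ge1/4$, so $r_m\le1/2$. Let $a$ be the last index with $r_a=1$.

For the stationary chain, define

$$Q(S)=\mathbb P_{\nu_0}(Z_0\notin S,Z_1\in S)=\mathbb P_{\nu_0}(Z_0\in S,Z_1\notin S).$$

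Let $B$ be one of $S$, $S^c$ with $\nu_0(B)\le1/2$. We have $\mathbb P_{\nu_0}(Z_0\in B,Z_i\notin B)\le iQ(S)$. Averaging over $i<m$ gives $\nu_0(B)/4\le mQ(S)$. With $c=1/(4m)$, it follows that

$$Q(S)\ge c\,\nu_0(S)\{1-\nu_0(S)\}.\tag{8}$$

For $t\in(0,1)$ let $S'=S\cup\{z:P(z,S)>t\}$. Then

$$v_{k+1}(S)\ge t\,v_k(S'),\qquad Q(S)\le\nu_0(S'\setminus S)+t.$$

Apply this to sets with $v_{k+1}(S_j)\to0$ and $\nu_0(S_j)\to r_{k+1}$. Since $v_k(S_j')\to0$, we have $r_k\ge\limsup\nu_0(S_j')$. Using (8) and letting $t\downarrow0$,

$$r_k\ge r_{k+1}+c\,r_{k+1}(1-r_{k+1}).$$

For $k\ge a$ we have $r_{k+1}\le r_{a+1}<1$. So (7) holds with $\lambda=\{1+c(1-r_{a+1})\}^{-1}$.

(c) Let $(\rho_k)$ satisfy (7), and put $\rho_0=1$ and $c=1-\lambda$. The state space is the union of the levels $J_i=[i,i+1)$ over those $i\ge0$ with $\rho_i>0$. Let $m_i=\rho_i-\rho_{i+1}$. Then $m_i=0$ for $i<a$, $m_i\ge c\rho_i$ for $i\ge a$, and $\sum_{i\ge k}m_i=\rho_k$.

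At each transition the chain selects a level and then draws a uniform point in it. From level $i<a$ it selects $i+1$. From level $i\ge a$ it selects $i+1$ with probability $c\rho_{i+1}/m_i$, resets to $a$ with probability $c$, and otherwise keeps level $i$. The first two probabilities sum to $c\rho_i/m_i\le1$.

Under the weights $(m_i)$, the flows into and out of a level $i>a$ both equal $c\rho_i$. Those into and out of level $a$ both equal $c\rho_{a+1}$. Hence the density equal to $m_i$ on $J_i$ is invariant.

A chain started in $J_0$ is in $J_a$ at time $a$. From any other start, its level at time $a-1$ is at least $a$, and it can then reset. Thus $P^a(z,\cdot)$ dominates $c$ times Lebesgue measure on $J_a$, and the chain is uniformly ergodic.

From $J_0$, the set $\bigcup_{i\ge k}J_i$ cannot be reached before time $k$. Therefore $r_k\ge\rho_k$. On the other hand, for each level $i\ge a$ there is $c_i>0$ such that $P^i(z,\cdot)$ dominates $c_i$ times Lebesgue measure on $J_i$, for all $z$. To see this, reach $J_a$ at time $a$ and then climb. So $v_k(S_j)\to0$ forces $\nu_0(S_j\cap J_i)\to0$ for every $i<k$, and $r_k\le\rho_k$. □

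The sequence in (a) also occurs, as Section 4.2 shows.

## 3 The limiting posterior error

### 3.1 Preliminaries and notation

Write $L_n(A)=\int_AR_n\,\mathrm d\Pi$, $I_n=L_n(\mathcal F)$ and $\mathcal G_n=\sigma(Z_0,\dots,Z_n)$. The prior has the *Kullback-Leibler property* if $\Pi\{K(f)<\epsilon\}>0$ for every $\epsilon>0$, where

$$K(f)=\iint f_0(y|z)\log\frac{f_0(y|z)}{f(y|z)}\,\mathrm d\nu(y)\,\mathrm d\nu_0(z).$$

The summability condition is as follows.

**Condition $(C_k)$.** For every $\epsilon>0$, the set $\{f\in\mathcal F:d_k(f,f_0)>\epsilon\}$ has a finite or countable measurable cover $\{A_j\}$ with $\sum_j\sqrt{\Pi(A_j)}<\infty$. For some $\delta<\epsilon/\sqrt k$, each $A_j$ lies in an $H_s$-ball of radius $\delta$ whose centre $f_j$ satisfies $d_k(f_j,f_0)>\epsilon$.

We call a prior *$k$-admissible* if it has the Kullback-Leibler property and satisfies $(C_k)$. For $p=1$ and $k=2$, these are the hypotheses of Theorem 3.1 of Antoniano-Villalobos and Walker [2015], required for every $\epsilon$, except that we allow subsets of balls in the cover.

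### 3.2 The upper bound

**Lemma 3.1.** *Under $(C_k)$, for every $\epsilon'>0$ there is $b>0$ such that, from every initial state,*

$$L_n\{h^2(f,f_0)>r_k+\epsilon'\}\le e^{-bn}\quad\text{a.s. for all large }n.$$

*Proof.* By Corollary 2.1, the set in question lies in $\{d_k(f,f_0)>\epsilon\}$ for some $\epsilon\in(0,1)$. Take the corresponding cover and let $\gamma=\epsilon-\sqrt k\,\delta>0$.

For $f\in A_j$, integrating out one coordinate at a time gives

$$d_{k,z}^2(f,f_j)\le1-(1-\delta^2)^k\le k\delta^2\quad\text{for all }z.$$

Since $H^2$ is convex, any mixture over $A_j$ of $k$-step laws from $z$ is within $\sqrt k\,\delta$ of the $k$-step law of $f_j$. It is therefore at distance at least $\gamma$ from that of $f_0$.

When $L_n(A_j)>0$, the quotient $L_{n+k}(A_j)/L_n(A_j)$ is the likelihood ratio of such a mixture, started at $Z_n$. When $L_n(A_j)=0$, also $L_{n+k}(A_j)=0$. Hence

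$$\mathbb E_z\Big[\sqrt{L_{n+k}(A_j)}\,\Big|\,\mathcal G_n\Big]\le(1-\gamma^2)\sqrt{L_n(A_j)}.\tag{9}$$

Together with $\mathbb E_zL_i(A_j)\le\Pi(A_j)$ for $i<k$, this yields

$$\mathbb E_z\sum_j\sqrt{L_n(A_j)}\le(1-\gamma^2)^{\lfloor n/k\rfloor}\sum_j\sqrt{\Pi(A_j)}.$$

By Markov's inequality and the Borel-Cantelli lemma, $\sum_j\sqrt{L_n(A_j)}\le e^{-bn/2}$ eventually, for some $b>0$. Squaring completes the proof. □

The bound on the denominator is standard [Ghosal and Tang, 2006].

**Lemma 3.2.** *Under the Kullback-Leibler property, for $\nu_0$-almost every $z$, we have $e^{cn}I_n\to\infty$ $\mathbb P_z$-a.s. for every $c>0$.*

*Proof.* For the stationary chain and each $f$ with $K(f)<c$, the ergodic theorem gives $n^{-1}\log R_n(f)\to-K(f)$. So $e^{cn}R_n(f)\to\infty$ a.s. Fubini's theorem and Fatou's lemma give $e^{cn}I_n\to\infty$ a.s. Take $c$ rational and condition on $Z_0$. □

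### 3.3 The lower bound

The extremal prior has two parts. The first supplies the Kullback-Leibler property while contributing little to $I_n$. For $l\ge2$, let $u_l=1+1/l$ on $[0,1/2]$ and $u_l=1-1/l$ on $(1/2,1]$. Put

$$\tilde f_l=f^{\mathcal Z,u_l},\qquad B_n=\sum_{l\ge2}2^{-l}\prod_{i=1}^nu_l(U_i).$$

Then $K(\tilde f_l)\to0$ and $d_k^2(\tilde f_l,f_0)\le k/l^2$.

**Lemma 3.3.** *Almost surely, $B_n\le\exp(-n^{1/3}/8)$ for all large $n$.*

*Proof.* Since $\int\sqrt{u_l}\le1-1/(8l^2)$, splitting the sum at $l=n^{1/3}$ gives

$$\mathbb E\sqrt{B_n}\le\sum_{l\ge2}2^{-l/2}e^{-n/(8l^2)}\le Ce^{-n^{1/3}/8}.$$

The stated bound therefore fails with probability at most $Ce^{-n^{1/3}/16}$, which is summable. □

The second part consists of oscillating densities. For $j\ge2$, divide $[0,1]$ into $j^4$ equal cells and each cell into $j$ equal pieces. Select one piece from each cell, let $E$ be their union, and set

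$$u=\frac1j+(j-1)\mathbf 1_E.$$

Let $\mathcal U_j$ be the finite set of densities obtained in this way. Each satisfies $\int\sqrt u\le2/\sqrt j$.

**Lemma 3.4.** *Let $\nu_0(S_j)>0$ for all $j\ge2$. From every initial state, the following hold almost surely.*

*(a) For all large $n$, the average of $R_n(f^{S_n,u})$ over $u\in\mathcal U_n$ equals one.*

*(b) For each fixed $j$ and $u\in\mathcal U_j$, $R_n(f^{S_j,u})\to0$ exponentially fast.*

*Proof.* The probability that two of $U_1,\dots,U_n$ share one of the $n^4$ cells is at most $1/(2n^2)$. So they lie in distinct cells for all large $n$. If $u$ is drawn uniformly from $\mathcal U_n$, its values at points in distinct cells are independent with mean one. Now (a) follows from (4).

For (b), the variables $\mathbf 1_{S_j}(Z_{i-1})\{\log u(U_i)-\int\log u\}$ are bounded martingale differences. Their averages tend to zero, and the law of large numbers for the chain gives

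$$n^{-1}\log R_n(f^{S_j,u})\to\nu_0(S_j)\int\log u.$$

The limit is negative by Jensen's inequality. □

### 3.4 The exact error

**Theorem 3.1.** *Let $k\ge1$.*

*(a) For every $k$-admissible prior and $\nu_0$-almost every $z$,*

$$\Pi^n\{h^2(f,f_0)>r_k+\epsilon\}\to0\quad\mathbb P_z\text{-a.s., for every }\epsilon>0.$$

*(b) There is a $k$-admissible prior on a countable model such that, for every $z$,*

$$\Pi^n\{|h^2(f,f_0)-r_k|>\epsilon\}\to0\quad\mathbb P_z\text{-a.s., for every }\epsilon>0.$$

*Only finitely many members of the model lie outside any $d_k$-neighbourhood of $f_0$, and each member lies between two positive multiples of $f_0$.*

*(c) If the chain is not uniformly ergodic in the Cesàro sense, one prior satisfies (b) for all $k$ simultaneously, with $r_k=1$.*

*Proof.* Part (a) follows from Lemmas 3.1 and 3.2.

For (b), if $r_k=0$ use the point mass at $f_0$. Otherwise choose sets $S_j$, $j\ge2$, of positive $\nu_0$-measure with $v_k(S_j)\to0$ and $\nu_0(S_j)\to r_k$. Give mass $2^{-l}$ to $\tilde f_l$ for each $l\ge2$. For each $j\ge2$, spread mass $w_j=1/\{2j(j-1)\}$ uniformly over

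$$\mathcal F_j=\{f^{S_j,u}:u\in\mathcal U_j\}.$$

Masses are added if a density is listed more than once. Each part has total mass $1/2$, and the $\tilde f_l$ give the Kullback-Leibler property.

By Lemma 2.1(a), $d_k^2(f,f_0)\le v_k(S_j)$ on $\mathcal F_j$. Each $\mathcal F_j$ is finite and $d_k(\tilde f_l,f_0)\to0$. Hence only finitely many members satisfy $d_k(f,f_0)>\epsilon$, and $(C_k)$ holds with a finite cover by balls. All the multipliers $u$ are bounded away from zero and infinity.

By Lemma 3.4(a), $I_n\ge w_n\ge1/(2n^2)$ for all large $n$. The first part of the prior contributes $B_n=o(n^{-2})$ to $I_n$, by Lemma 3.3. Each fixed $\mathcal F_j$ also contributes $o(n^{-2})$, by Lemma 3.4(b). Thus, almost surely,

$$\Pi^n\Big(\bigcup_{j>J}\mathcal F_j\Big)\to1\quad\text{for every }J.$$

By (4), on $\mathcal F_j$ the value of $h^2(f,f_0)$ lies between $(1-2/\sqrt j)\,\nu_0(S_j)$ and $\nu_0(S_j)$. Both bounds tend to $r_k$.

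For (c), Theorem 2.2(a) gives sets $S_{j,m}$ with $\nu_0(S_{j,m})>1-2^{-j-m}$ and $v_m(S_{j,m})<1/m$. Let $S_j=\bigcap_{m\ge1}S_{j,m}$. Then $\nu_0(S_j)\ge1-2^{-j}$, and $v_k(S_j)<1/m$ for all $m\ge k$. So $v_k(S_j)=0$ for every $k$, and these sets serve in (b) for all $k$ at once. □

### 3.5 Summability over the whole model

Inequality (9) does not use the fact that each block of $k$ transitions begins where the previous block ended. No argument with this feature can improve on $r_k$, even if summability is assumed over the entire model.

To state this precisely, suppose that the data consist of independent blocks of $k$ transitions, each started from a prescribed state. Let $\tilde\Pi^n$ be the posterior after $n$ blocks. As the starting states are arbitrary, we strengthen the Kullback-Leibler property to

$$\Pi\{f:f\ge e^{-\epsilon}f_0\text{ everywhere}\}>0\quad\text{for every }\epsilon>0,\tag{10}$$

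meaning that this set contains a measurable set of positive mass.

**Theorem 3.2.** *(a) Under (10) and $(C_k)$, for every sequence of starting states and every $\epsilon>0$,*

$$\tilde\Pi^n\{h^2(f,f_0)>r_k+\epsilon\}\to0\quad\text{a.s.}$$

*(b) For every $0\le r<r_k$, there are a sequence of starting states and a prior on a countable model, satisfying (10) and $\sum_f\sqrt{\Pi\{f\}}<\infty$, such that*

$$\limsup_n\tilde\Pi^n\{h^2(f,f_0)>r\}=1\quad\text{a.s.}$$

*Proof.* For (a), the proof of Lemma 3.1 applies with the prescribed state in place of $Z_n$. By (10), for every $c>0$ the denominator after $n$ blocks is at least a positive constant times $e^{-ckn}$.

For (b), choose $r'\in(r,r_k)$ and a density $u$ on $[0,1]$, bounded below by some $\beta\in(0,1)$, with $r'(1-\int\sqrt u)>r$. Put $N_0=0$ and $N_j=2^{4^j}$ for $j\ge1$. By (3), there are $S_j$ and $z_j$ with

$$\nu_0(S_j)>r',\qquad\mathbb P_{z_j}(\tau_{S_j}<k)<2^{-j}/N_j.$$

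Start blocks $N_{j-1}+1,\dots,N_j$ at $z_j$. Give mass $2^{-j-1}$ to $f_j=f^{S_j,u}$ for $j\ge1$, and mass $2^{-l}$ to $\tilde f_l$ for $l\ge2$. This prior has the required properties, and $h^2(f_j,f_0)>r$ for every $j$.

By the Borel-Cantelli lemma, for all large $j$ none of blocks $N_{j-1}+1,\dots,N_j$ makes a transition from a state in $S_j$. After $N_j$ blocks, the contribution of $f_j$ to the denominator is then at least $2^{-j-1}\beta^{kN_{j-1}}$.

The transformed observations are still i.i.d. uniform. By Lemma 3.3, the $\tilde f_l$ together eventually contribute at most

$$\exp(-N_j^{1/3}/8)=\exp(-N_{j-1}^{4/3}/8).$$

This is negligible compared with the contribution of $f_j$. Hence $\tilde\Pi^{N_j}\{f_1,f_2,\dots\}\to1$. □

## 4 Illustrations

The first example shows that the delay of $p$ steps in Theorem 2.1 cannot be shortened. The others evaluate $r_k$ for familiar processes.

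### 4.1 An oscillating model

Let $\varphi$ be the standard normal density, $\Lambda(t)=1/(1+e^{-t})$ and $\alpha\in(0,1)$. For $\omega\ge1$ define

$$b_\omega(y)=\frac{\varphi(y)\,\Lambda\big(\omega\{\cos(\omega y)-\cos(\pi\alpha)\}\big)}{c(\omega)},$$

where $c(\omega)$ is the normalizing constant. On $\mathcal X=\mathbb R$ with Lebesgue measure, set

$$f_0(y|z)=b_{\omega(z)}(y),\qquad\omega(z)=1+\max_{i\le p}z_i^2.\tag{11}$$

This transition density is continuous and strictly positive.

**Lemma 4.1.** *The density (11) satisfies (2), and $r_{2p}\ge(1-\alpha)^p$.*

*Proof.* We use Fejér's lemma: if $\chi$ is bounded, measurable and periodic with mean $\bar\chi$, then $\int g(y)\chi(\omega y)\,\mathrm dy\to\bar\chi\int g$ as $\omega\to\infty$, for every $g\in L^1(\mathbb R)$. For

$$E_\omega=\{y:\cos(\omega y)>\cos(\pi\alpha)\},$$

it shows that $\mathbf 1_{E_\omega}\to\alpha$ weak*.

For $\omega\ge M$ we have $|\Lambda(\omega t)-\mathbf 1\{t>0\}|\le e^{-M|t|}$. Apply Fejér's lemma to $\chi(x)=e^{-M|\cos x-\cos(\pi\alpha)|}$ and then let $M\to\infty$. This gives

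$$\int|c(\omega)b_\omega-\varphi\mathbf 1_{E_\omega}|\to0.$$

Consequently, for every Borel set $B$,

$$c(\omega)\to\alpha,\qquad\int_{E_\omega}b_\omega\to1,\qquad\int_Bb_\omega\to\int_B\varphi.\tag{12}$$

If $B$ has positive measure, then $\omega\mapsto\int_Bb_\omega$ is continuous and positive on $[1,\infty)$, with a positive limit. Its infimum is positive, which proves (2). By Lemma 2.2, the chain is positive Harris recurrent. In the same way $\inf_\omega c(\omega)>0$, so $b_\omega\le C\varphi$ for all $\omega$.

Start at $z=(x,\dots,x)$, let $\omega=1+x^2$, and let $x\to\infty$. Each of $Z_0,\dots,Z_{p-1}$ contains the coordinate $X_0=x$. So the first $p$ observations are drawn from $b_\omega$ for as long as they stay in $[-x,x]$. By (12) and the bound $b_\omega\le C\varphi$,

$$\mathbb P_z\big(X_1,\dots,X_p\in E_\omega\cap[-x,x]\big)\to1.$$

Each of $Z_1,\dots,Z_{2p-1}$ contains at least one of $X_1,\dots,X_p$. Therefore the set $S_x=(E_\omega^c)^p\setminus\{z\}$ satisfies $v_{2p}(S_x)\to0$.

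Finally, $\mathbf 1_{S_x}\to(1-\alpha)^p$ weak* in $L^\infty(\mathbb R^p)$. This holds against products of integrable functions by Fejér's lemma, and their span is dense in $L^1(\mathbb R^p)$. Since $\nu_0$ has a density, $\nu_0(S_x)\to(1-\alpha)^p$. □

**Theorem 4.1.** *Let $p\ge1$.*

*(a) If $f_0$ satisfies (2), then $p+1$ is the least $k$ for which $d_k$ identifies $f_0$. Every $(2p+1)$-admissible prior is strongly consistent from $\nu_0$-almost every initial state.*

*(b) For every $r<1$ there are a continuous positive $f_0$ on $\mathbb R$ and a $2p$-admissible prior on a countable model, such that $f_0$ and all members of the model satisfy (2), and*

$$\Pi^n\{h^2(f,f_0)>r\}\to1\quad\mathbb P_z\text{-a.s., for every }z.$$

*Proof.* Part (a) follows from $s_p=1$, Lemma 2.2 and Theorem 3.1(a). For (b), take (11) with $(1-\alpha)^p>r$ and apply Theorem 3.1(b). Each member of the model dominates a positive multiple of $f_0$, so it inherits (2). □

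For $p=1$, the model in (b) satisfies the hypotheses of both Lemma 2.1 and Theorem 3.1 of Antoniano-Villalobos and Walker [2015], the latter for every $\epsilon$. Their conclusions of identification and of consistency in $d_2$ hold. Even so, the posterior is not strongly consistent in the integrated sense.

### 4.2 Normal autoregression and diffusions

Let $f_0(\cdot|x)=N(\cdot|\theta x,1)$ with $0<|\theta|<1$. Given $X_0=x$, the variable $X_i$ has mean $\theta^ix$ and bounded variance. Letting $x\to\infty$ shows that $v_k(S)=0$ for every bounded set $S$. Hence $s_k=r_k=1$ for all $k$. At this truth, a single prior is $k$-admissible for every $k$ and has the largest possible limiting error.

The success of $d_2$ within the linear family is thus a property of that family, and one more parameter can destroy it. Let $0<\theta<1$ and consider the threshold model

$$f_b(\cdot|x)=N\big(\cdot\,|\,\theta x+b\min(x,0),\,1\big).$$

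Lemma 2.1(a) with $S=(-\infty,0)$ gives $d_k(f_b,f_0)=0$ for all $b$ and $k$.

Next, consider a diffusion $Y$ on $\mathbb R^m$ whose drift and dispersion coefficients grow at most linearly. Suppose that it is observed at equally spaced times and that the observed chain satisfies our standing assumptions. For $V(x)=(1+|x|^2)^{-1}$, the generator $\mathcal L$ satisfies $\mathcal LV\le CV$. Itô's formula gives

$$\mathbb E_xV(Y_t)\le e^{Ct}V(x)\to0\quad\text{as }|x|\to\infty.$$

Again $v_k(S)=0$ for bounded $S$, and $r_k=1$ for all $k$.

### 4.3 Minorized and mixture models

If $f_0(y|z)\ge\beta g(y)$ for a constant $\beta>0$ and an a.e. positive density $g$, then $q(\cdot|z)\ge\beta^pg^{\otimes p}$. Hence $r_{p+1}=0$. For $p=1$ this agrees with the conclusion that Antoniano-Villalobos and Walker [2015] draw from minorization. It covers normal autoregression with a bounded regression function.

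For $p=1$, two steps also suffice if (2) holds and $\{f_0(\cdot|z)\}$ is relatively compact in $L^1(\nu)$. Suppose otherwise. Then there are $z_j$ and $S_j$ with $P(z_j,S_j)\to0$ and $\nu_0(S_j)\to r_2>0$. Along a subsequence, $f_0(\cdot|z_j)\to g$ in $L^1$, and $g>0$ a.e. by (2). Since $\int_{S_j}g\,\mathrm d\nu\to0$, absolute continuity gives $\nu_0(S_j)\to0$, a contradiction.

This applies to mixtures $\int\kappa(y|\theta)\,\mathrm dP_z(\theta)$ when the kernels are positive and depend continuously in $L^1$ on a parameter $\theta$ in a compact set. It also shows that some loss of compactness, such as the oscillation in (11), is unavoidable in Theorem 4.1(b) when $p=1$.

## 5 Discussion

Minimizing over the initial state has an exact cost, given by the stationary mass $r_k$ that the chain can avoid. If the chain is not uniformly ergodic in the Cesàro sense, no number of steps reduces that cost. Under condition (2), $p+1$ steps give identification, since by then the last transition is made from a state containing none of the initial coordinates. The first $p$ observations can, however, carry a fine pattern imposed by the initial state. Removing that pattern takes $p$ further steps.

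Our lower bounds concern the worst prior allowed by a set of hypotheses. They do not imply that a particular prior used for an autoregression or a diffusion is inconsistent. Nor do they rule out strong consistency from one uninterrupted path when the whole model has summable covers. For that setting, Theorem 3.2 shows only that, when $r_k>0$, a proof must use the way successive blocks are joined.

We have not determined which sequences $(r_k)$ occur for $p>1$. We have also not studied how quickly the supremum in Corollary 2.1 approaches its limit, which is what would convert rates in $d_k$ into rates in $h$.
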